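\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}

\title{A Branching Newton Method Finds Globally Minimal Solutions of Strongly Convex Set Optimization Problems in Quasi-Polynomially Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study set optimization problems, under the lower set less relation, whose objective $F$ consists of $p$ strongly convex vector-valued functions. The descent methods known for this class, including the Newton method, look for stationary points, which are only local solutions. We give a global method. For an initial point $x_0$ and a slack $\eps>0$, it finds a globally minimal solution $\bar x$ with $F(\bar x)\preceq^l F(x_0)+\eps e$. The slack affects only the comparison with $x_0$; minimality is exact. The method shifts the minimal elements of $F(x_0)$ by small exponential random variables and runs a branch-and-bound search whose nodes are strongly convex minimax problems. For fixed curvature and gradient bounds, we prove that with high probability there are $\exp(\widetilde O(1/\eps))$ nodes for polyhedral ordering cones and $\exp(\widetilde O(1/\eps^2))$ nodes for arbitrary cones, in all dimensions. Newton's method solves each node to accuracy $\delta$ in $O(\ln\ln(1/\delta))$ steps, and the bound on the number of nodes does not depend on $\delta$. No regularity condition is needed. For polyhedral cones, a bound of the same form suffices to list minimal solutions that dominate every point up to $3\eps e$. Finally, under the Exponential Time Hypothesis, we show that the power of $1/\eps$ in the first bound is optimal, and that polynomial time is impossible even for $\eps=1/2$. Both lower bounds hold for quadratic functions with two components.
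\end{abstract}

\section{Introduction}

A set optimization problem has the form
\[
\text{minimize } F(x) \text{ over } x\in\R^n,
\]
where each $F(x)$ is a subset of $\R^m$. In the set approach, these subsets are compared by a preorder, such as the lower set less relation $\preceq^l$ \cite{KTH}; see \cite{KTZ} for the theory and its applications. We consider objectives $F(x)=\{f^1(x),\dots,f^p(x)\}$. They arise in vector optimization under finitely many scenarios \cite{BQT}.

The available methods can be grouped as follows.
\begin{enumerate}
\item \emph{Scalarization} methods \cite{EIS} return global solutions, but in general they reach only part of the solution set \cite{BQT}. For strongly convex $f^i$, some weakly minimal solution can be found from $p$ convex problems. It need not be comparable with a decision $x_0$ that the user already has.

\item \emph{Sorting} methods \cite{GKP} need a finite feasible set. \emph{Derivative-free} methods \cite{Jahn} search locally along sampled directions.

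\item \emph{Spatial branch and bound} \cite{ENR} covers the solutions of certain robust problems by boxes in $\R^n$. \emph{Vectorization} \cite{EQR} approximates the whole solution set by that of a multiobjective problem containing several copies of the constraint $y\in F(x)$. The sufficient number of copies in \cite{EQR} is a covering number of the images, which can be exponential in $m$. In our setting each copy is a $p$-fold disjunction.

\item \emph{Descent methods that use derivatives} began with Bouza, Quintana and Tammer \cite{BQT}. Ghosh, Anshika, Ansari and Zhao \cite{GAAZ} proposed a Newton method for strongly convex $f^i$ and studied its local rate at regular limit points. Quasi-Newton \cite{GAYZ}, trust-region \cite{GGTZ}, conjugate gradient \cite{RGP} and proximal gradient \cite{RGAV} methods followed. All of them aim at stationary points.
\end{enumerate}

For convex $f^i$, stationarity in the sense of \cite{GAAZ} is equivalent to \emph{local} weak minimality \cite[Theorem 3.5]{BQT}. It does not imply weak minimality. For $F(x)=\{x^2,(x-2)^2-1\}\subset\R$, the point $0$ is regular and stationary, although $F(2)\prec^l F(0)$. Thus the goal of \cite{GAAZ}, to move from a given point to a weakly minimal solution at the speed of Newton's method, has a global part that local analysis does not address. Direct enumeration settles this part with up to $p^p$ convex problems.

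In this article we show that a small slack $\eps$ in the comparison with $F(x_0)$ reduces this number to a quasi-polynomial one. Regard the curvature and gradient bounds as fixed, and let $\widetilde O$ hide powers of $\ln(p/\eps)$ and, for a polyhedral cone, the logarithm of its number of facets. Our results are the following.
\begin{itemize}
\item An exact, globally minimal solution $\bar x$ with $F(\bar x)\preceq^l F(x_0)+\eps e$ is obtained from $\exp(\widetilde O(1/\eps))$ strongly convex problems if the cone is polyhedral, and from $\exp(\widetilde O(1/\eps^2))$ such problems for any cone. Optimality up to $\delta$ costs only a further factor $O(\ln\ln(1/\delta))$ in Newton steps (Theorem~\ref{main}).
\item For polyhedral cones, the whole problem can be represented up to $3\eps e$ by exact minimal solutions within a bound of the same form (Theorem~\ref{cover}).
\item Under the Exponential Time Hypothesis, neither the exponent $1/\eps$ nor the superpolynomial dependence on the input size can be avoided (Theorem~\ref{lower}).
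\end{itemize}

The closest earlier technique is the core-set argument \cite{BHI,Clarkson}, which was combined with branching over assignments in \cite{BHI}. Applied here, it gives a search tree of depth $O(1/\delta)$, and so no useful bound for exact solutions. We add the exponential shifts used for graph clustering by Miller, Peng, Vladu and Xu \cite{MPVX}. For a fixed vector, such shifts leave few entries near the maximum. Our main step is to show that this property holds along all branches of the search at once, although the branches depend on the shifts. Small branch-and-bound trees are also known for random integer programs \cite{DDM}. Here the problem is arbitrary, and only the algorithm is random.

Section~\ref{s2} fixes the notation and assumptions. Section~\ref{s3} gives conditions for global optimality. Section~\ref{s4} presents the method and its analysis. Section~\ref{s5} proves the lower bounds, and Section~\ref{s6} concludes.

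\section{Preliminaries and Definitions}\label{s2}

We use the following notation.
\begin{itemize}
\item $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean or the spectral norm.
\item $K\subset\R^m$ is a closed, convex, pointed and solid cone with dual cone $K^*$, and $e\in\operatorname{int}K$ is fixed. We write $y\preceq z$ if $z-y\in K$.
\item $\operatorname{Min}(B,K)$ is the set of minimal elements of a finite set $B$. We have $B\subseteq\operatorname{Min}(B,K)+K$.
\item $\Lambda=\{\lambda\in K^*:\lambda^\top e=1\}$. This set is compact, and $\|y\|_e=\max_{\lambda\in\Lambda}|\lambda^\top y|$ is a norm.
\item $\nabla f^i(x)^\top u$ and $u^\top\nabla^2f^i(x)u$ are the vectors in $\R^m$ of first and second derivatives of $f^i$ along $u$.
\item From now on, $O(\cdot)$ hides absolute constants only.
\end{itemize}

\begin{definition}[Gerstewitz function \cite{KTZ}]
For $y\in\R^m$,
\[
\Psi_e(y)=\min\{t:te\in y+K\}=\max_{\lambda\in\Lambda}\lambda^\top y.
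\]
\end{definition}

The second formula shows that $\Psi_e(y+te)=\Psi_e(y)+t$ and $|\Psi_e(y)-\Psi_e(z)|\le\|y-z\|_e$. Also, $\Psi_e(y)\le\Psi_e(z)$ if $z-y\in K$, with strict inequality if $z-y\in\operatorname{int}K$.

Let $q$ be the least number of vectors $\lambda_1,\dots,\lambda_q\in\Lambda$ such that
\begin{equation}\label{q}
\|y\|_e\le2\max_{\nu\in[q]}|\lambda_\nu^\top y|\quad\text{for all }y\in\R^m.
\end{equation}
If $K$ is polyhedral, the vertices of $\Lambda$ qualify, so $q$ is at most the number of facets of $K$. In particular, $q\le m$ for $K=\R^m_+$. For any $K$, comparison of volumes shows that a maximal $t$-separated subset of $\Lambda$ in the dual norm has at most $(1+2/t)^m$ elements. Taking $t=1/2$ gives $q\le5^m$.

\begin{definition}[Lower set less relations \cite{KTH}]
For $B,B'\subseteq\R^m$, we write $B\preceq^lB'$ if $B'\subseteq B+K$, and $B\prec^lB'$ if $B'\subseteq B+\operatorname{int}K$.
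\end{definition}

\begin{framed}
\noindent The problem under study is
\[
\preceq^l\text{--}\min_{x\in\R^n}F(x),\qquad F(x)=\{f^1(x),\dots,f^p(x)\},\quad p\ge2.\tag{SOP}\label{SOP}
\]

\begin{definition}[Solutions \cite{EQR}]
Let $\delta\ge0$. A point $\bar x$ is \emph{$\delta$-weakly minimal} if no $x\in\R^n$ satisfies $F(x)\prec^lF(\bar x)-\delta e$. For $\delta=0$ it is called \emph{weakly minimal}. It is \emph{minimal} if $F(x)\preceq^lF(\bar x)$ implies $F(\bar x)\preceq^lF(x)$ for every $x\in\R^n$.
\end{definition}

\begin{assumption}\label{ass}
Each $f^i:\R^n\to\R^m$ is twice continuously differentiable. There is $\rho>0$ such that $u^\top\nabla^2f^i(x)u\succeq\rho\|u\|^2e$ for all $i$, $x$ and $u$.
\end{assumption}
\end{framed}

All these solution concepts are global, and minimal solutions are weakly minimal. Assumption~\ref{ass} is the standing assumption of \cite{GAAZ}. It says that every $\lambda^\top f^i$, $\lambda\in\Lambda$, is $\rho$-strongly convex.

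Fix a point $x^\circ$, for instance the initial point, and put
\[
G_0=\max_{i\in[p],\,\lambda\in\Lambda}\|\nabla(\lambda^\top f^i)(x^\circ)\|,\qquad X=\{x:\|x-x^\circ\|\le G_0/\rho\}.
\]
By compactness there are $G>0$ and $L\ge\rho$ such that $\|\nabla(\lambda^\top f^i)\|\le G$ and $\|\nabla^2(\lambda^\top f^i)\|\le L$ on $X$ for all $i$ and $\lambda\in\Lambda$. Set
\[
\kappa=L/\rho,\qquad\Gamma=G^2/\rho.
\]
Note that $G\cdot\operatorname{diam}X\le2\Gamma$. When we count Newton steps, we also assume that these Hessians are $M$-Lipschitz on $X$, and we put $\mu=M^2\kappa^3/\rho^3$.

\begin{lemma}\label{basic}
Let $h$ be the maximum of the functions $\lambda^\top f^i+c$ over a nonempty compact set of triples $(i,\lambda,c)\in[p]\times\Lambda\times\R$. Then $h$ is $G$-Lipschitz on $X$ and has a unique minimizer $\hat x$ on $\R^n$. Moreover, $\hat x\in X$ and
\[
h(x)-h(\hat x)\ge\tfrac\rho2\|x-\hat x\|^2\quad(x\in\R^n),\qquad h(x)-h(\hat x)\le\tfrac\Gamma2\quad(x\in X).
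\]
\end{lemma}

\begin{proof}
Lipschitz continuity and strong convexity pass to maxima. This gives $\hat x$ and the first inequality. Given $x$, let $g$ be a member of the family with $g(x)=h(x)$, and let $d=\|x-\hat x\|$. Then
\[
h(\hat x)\ge g(\hat x)\ge h(x)-\|\nabla g(x)\|d+\tfrac\rho2d^2.
\]
For $x\in X$ this gives the second inequality. For $x=x^\circ$, together with the first inequality, it gives $\rho d^2\le G_0d$. Hence $\hat x\in X$.
\end{proof}

We also need three known elementary facts, whose proofs we include. The first underlies core-set bounds \cite{Clarkson}.

\begin{lemma}\label{rec}
If $a\ge B_1\ge\dots\ge B_k>0$ and $B_l-B_{l+1}\ge B_{l+1}^2/a$ for $l<k$, then $B_k\le2a/k$.
\end{lemma}

\begin{proof}
We have $1/B_l\le1/B_{l+1}-1/(a+B_{l+1})\le1/B_{l+1}-1/(2a)$ and $1/B_1\ge1/(2a)$.
\end{proof}

The second is the perceptron covering argument of Zhang \cite{Zhang}.

\begin{lemma}\label{perc}
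Let $a_1,\dots,a_P$ be vectors of norm at most $b$ in a Euclidean space, and let $b,r,s>0$. There is a set $\mathcal Z$ of at most $(2P+1)^{r^2b^2/s^2}$ points such that, whenever $\|Z\|\le r$, some $\hat Z\in\mathcal Z$ satisfies $|a_l^\top(Z-\hat Z)|\le s$ for all $l$.
\end{lemma}

\begin{proof}
Let $\mathcal Z$ consist of all sums of at most $r^2b^2/s^2$ vectors of the form $\pm sa_l/b^2$. Start with $\hat Z=0$. If $\pm a_l^\top(Z-\hat Z)>s$, add $\pm sa_l/b^2$ to $\hat Z$. Each addition lowers $\|Z-\hat Z\|^2$ by at least $s^2/b^2$, so the process stops in $\mathcal Z$.
\end{proof}

The third is the estimate behind \cite[Lemma 2.2]{MPVX}.

\begin{lemma}\label{shift}
Fix $y\in\R^w$, and let $\xi_1,\dots,\xi_w$ be independent exponential variables with mean $\sigma$. For an integer $t\ge1$, the probability that at least $t$ of the numbers $y_j+\xi_j$ lie within $\sigma$ of their maximum is at most $(2/3)^{t-1}$.
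\end{lemma}

\begin{proof}
We may assume $t\le w$. Condition on the index and the value $\tau$ of the $t$-th largest number, and on the set of indices of the $t-1$ larger ones. By lack of memory, these $t-1$ numbers are independent and distributed as $\max\{y_j,\tau\}$ plus an exponential variable with mean $\sigma$. The event requires each of them to be at most $\tau+\sigma$. For each one, this has probability at most $1-\exp(-1)<2/3$.
\end{proof}

\section{Optimality Conditions}\label{s3}

Fix an initial point $x_0\in X$, and let $r_1,\dots,r_w$ be the elements of $\operatorname{Min}(F(x_0),K)$. Thus $w\le p$. Given \emph{shifts} $\xi\in[0,\eps]^w$, define
\[
\varphi_j(x)=\min_{i\in[p]}\Psi_e(f^i(x)-r_j),\qquad
\varphi(x)=\max_{j\in[w]}\big(\varphi_j(x)+\xi_j\big),\qquad v^*=\inf_{\R^n}\varphi.
\]
This is the usual nonlinear scalarization of $\preceq^l$ \cite{HR}, taken at the reference set $\{r_j-\xi_je\}_{j\in[w]}$. The functions $\varphi_j$ and $\varphi$ are $G$-Lipschitz on $X$, and
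\begin{equation}\label{repr}
F(x)\preceq^lF(x_0)+te\iff\max_{j}\varphi_j(x)\le t.
\end{equation}
Hence $\Delta(x_0)=-\inf_x\max_j\varphi_j(x)\ge0$ is the largest amount by which $F(x_0)$ can be improved in the direction $-e$. It vanishes exactly when $x_0$ is weakly minimal.

\begin{definition}[Assignments]
An \emph{assignment} is a set $A\subseteq[w]\times[p]$ in which each $j\in[w]$ occurs at most once as a first entry. It is \emph{complete} if every $j$ occurs. For $A\ne\emptyset$, let $x_A$ and $v_A$ be the minimizer and the minimum of
\[
h_A(x)=\max_{(j,i)\in A}\big(\Psi_e(f^i(x)-r_j)+\xi_j\big).
\]
We put $h_\emptyset=v_\emptyset=-\infty$ and $x_\emptyset=x_0$. A family of assignments is \emph{exhaustive} if every complete assignment contains one of its members.
\end{definition}

Lemma~\ref{basic} applies to each $h_A$ with $A\neq\emptyset$. The partition set of \cite{BQT,GAAZ} at $x_0$ corresponds to the complete assignments whose pairs all satisfy $f^i(x_0)=r_j$. Global optimality involves the other assignments as well.

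\begin{proposition}[Sufficient conditions for global minimality]\label{suff}
The following statements hold.
\begin{enumerate}[(i)]
\item The set of minimizers of $\varphi$ is nonempty and finite. It consists of the points $x_A$ with $A$ complete and $v_A=v^*$.
\item If $\varphi(\bar x)\le v^*+\delta$, then $\bar x$ is $\delta$-weakly minimal and
\begin{equation}\label{dom}
F(\bar x)\preceq^lF(x_0)+\big(\eps+\delta-\Delta(x_0)\big)e.
\end{equation}
\item A minimizer of $\varphi$ whose image is $\preceq^l$-minimal among the images of all minimizers is a minimal solution of \eqref{SOP}.
\item If $\delta$ is below a positive threshold that depends on $F$, $x_0$ and $\xi$, then each $\bar x$ as in (ii) lies within $\sqrt{2\delta/\rho}$ of a minimizer of $\varphi$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The function $\varphi$ is the pointwise minimum of $h_A$ over the complete assignments $A$.

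(ii) If $F(x)\prec^lF(\bar x)-\delta e$, then $\varphi_j(x)<\varphi_j(\bar x)-\delta$ for all $j$. This gives $\varphi(x)<v^*$, which is impossible. Further, $\max_j\varphi_j(\bar x)\le v^*+\delta\le\eps-\Delta(x_0)+\delta$, so \eqref{repr} gives \eqref{dom}.

(iii) If $\bar x$ minimizes $\varphi$ and $F(x)\preceq^lF(\bar x)$, then $x$ also minimizes $\varphi$.

(iv) Let $\delta$ be smaller than every positive difference $v_A-v^*$. Choose a complete $A$ with $h_A(\bar x)=\varphi(\bar x)$. Then $v_A=v^*$, and Lemma~\ref{basic} gives $\|\bar x-x_A\|^2\le2\delta/\rho$.
\end{proof}

The condition in (ii) can be verified without knowing $v^*$.

\begin{proposition}[Certificate]\label{cert}
Let $\cO$ be exhaustive. For each $B\in\cO$, let $\tilde x_B$ satisfy $h_B(\tilde x_B)\le v_B+\delta$. If $A$ minimizes $h_B(\tilde x_B)$ over $B\in\cO$, then
\[
v_A\le h_A(\tilde x_A)\le v^*+\delta.
\]
If in addition $\varphi(\tilde x_A)\le h_A(\tilde x_A)$, then Proposition~\ref{suff}(ii) applies to $\tilde x_A$.
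\end{proposition}

\begin{proof}
A complete assignment of value $v^*$ contains some $B\in\cO$. Then $v_B\le v^*$, and so $h_A(\tilde x_A)\le h_B(\tilde x_B)\le v^*+\delta$.
\end{proof}

\section{Branching Newton Method and Its Convergence Analysis}\label{s4}

The method refines an exhaustive family until the certificate holds. We call its members \emph{nodes}. At a node $B$, it minimizes $h_B$ by means of the model
\[
\Theta_B(x,u)=\max_{(j,i)\in B}\Big\{\Psi_e\Big(f^i(x)-r_j+\nabla f^i(x)^\top u+\tfrac12u^\top\nabla^2f^i(x)u\Big)+\xi_j\Big\}.
\]

\begin{framed}
\noindent\textbf{Algorithm 1} (Branching Newton method for \eqref{SOP})
\begin{enumerate}[\textit{Step} 1]
\item \textbf{Inputs.} Provide $F$, a point $x_0\in X$, a slack $\eps\in(0,\Gamma]$ and an accuracy $\delta\ge0$.

\item \textbf{Initialization.} Compute $r_1,\dots,r_w$. Draw independent exponential variables $\xi_1,\dots,\xi_w$ with mean $\sigma=\eps/\ln(2p)$, and repeat the whole draw until $\max_j\xi_j\le\eps$. Set $\cO=\{\emptyset\}$ and $\tilde x_\emptyset=x_0$.

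\item \textbf{Selection of a node.} Choose $A\in\cO$ with the least value $h_A(\tilde x_A)$.

\item \textbf{Stopping criterion.} If $\varphi(\tilde x_A)\le h_A(\tilde x_A)$, return $\bar x=\tilde x_A$.

\item \textbf{Branching.} Choose $j$ that maximizes $\varphi_j(\tilde x_A)+\xi_j$. In $\cO$, replace $A$ by the nodes $A\cup\{(j,i)\}$, $i\in[p]$.

\item \textbf{Newton iteration.} For each new node $B$, start at $x=\tilde x_A$ and compute
\[
u=\operatorname*{argmin}_{x+u'\in X}\Theta_B(x,u'),\qquad\theta=h_B(x)-\Theta_B(x,u).
\]
If $\kappa\theta\le\delta$, set $\tilde x_B=x$. Otherwise, replace $x$ by whichever of $x+u$ and $x+u/\kappa$ has the smaller value of $h_B$, and repeat. When all new nodes are done, go to Step 3.
\end{enumerate}
\noindent\textbf{Exact version ($\delta=0$).} In Step 6, $\tilde x_B$ is the limit $x_B$ of the Newton iteration. A node that passes the test in Step 4 is set aside instead of returned. The first such node has value $v^*$, and the search continues while $\cO$ contains a node of value at most $v^*$. Among the points set aside, one with a $\preceq^l$-minimal image is returned.
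\end{framed}

\begin{remark}
If $\xi=0$ and $B$ comes from the partition set at $x_0$, then $\Theta_B(x_0,\cdot)$ is the function that defines the Newton direction in \cite{GAAZ}. Here the reference points $r_j$ stay fixed, so the values of different nodes can be compared. Step 6 is a safeguarded form of the minimax Newton method of Polak, Mayne and Higgins \cite{PMH}, to whom the order $3/2$ below goes back.
\end{remark}

\subsection{Convergence analysis}

We first show that Algorithm 1 is well defined and correct. We then bound the size of its search tree.

\begin{proposition}\label{newton}
The iterates in Step 6 converge to $x_B$, and the test $\kappa\theta\le\delta$ implies $h_B(x)\le v_B+\delta$. If the Hessians are $M$-Lipschitz and $0<\delta\le\Gamma$, the test is met after
\begin{equation}\label{steps}
O\big(1+\kappa^2\ln(1+\mu\Gamma)+\ln\ln(4\kappa^2\Gamma/\delta)\big)
\end{equation}
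steps.
\end{proposition}

\begin{proof}
Put $E=h_B(x)-v_B$ and $d=x_B-x$, and let $E_+$ be the error at the next iterate. Let $g=\lambda^\top f^i+c$ be one of the functions whose maximum is $h_B$. For every $z\in\R^n$,
\[
g(x)+\nabla g(x)^\top\tfrac z\kappa+\tfrac L2\big\|\tfrac z\kappa\big\|^2
=\big(1-\tfrac1\kappa\big)g(x)+\tfrac1\kappa\Big(g(x)+\nabla g(x)^\top z+\tfrac\rho2\|z\|^2\Big).
\]
The last bracket is at most $v_B$ for $z=d$, and at most $\Theta_B(x,u)$ for $z=u$. Taking maxima over $g$, we get
\[
\Theta_B(x,d/\kappa)\le h_B(x)-E/\kappa,\qquad h_B(x+u/\kappa)\le h_B(x)-\theta/\kappa.
\]
Therefore $E/\kappa\le\theta\le\kappa E$ and $E_+\le(1-\kappa^{-2})E$. This proves the first sentence.

The model is $\rho$-strongly convex, so $\|u\|^2\le2\theta/\rho\le2\kappa E/\rho$. Also $\|d\|^2\le2E/\rho$. By Taylor's theorem, $|h_B(x+z)-\Theta_B(x,z)|\le M\|z\|^3/6$ when $x+z\in X$. Since $\Theta_B(x,u)\le\Theta_B(x,d)$, we obtain
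\[
E_+\le\tfrac M6\big(\|u\|^3+\|d\|^3\big)\le\mu^{1/2}E^{3/2}.
\]
Initially $E\le\Gamma/2$. After $\lceil\kappa^2\ln(1+\mu\Gamma)\rceil$ steps we have $\mu E\le1/2$, and after $k$ further steps we have $E\le\Gamma\,2^{-(3/2)^k}$. The test is met once $E\le\delta/\kappa^2$.
\end{proof}

\begin{proposition}\label{correct}
For all shifts $\xi\in[0,\eps]^w$, Algorithm 1 stops after finitely many nodes. Its output is $\delta$-weakly minimal and satisfies \eqref{dom}. The output of the exact version is a minimal solution.
\end{proposition}

\begin{proof}
If $j$ occurs in $A$, then $\varphi_j+\xi_j\le h_A$. So when the test in Step 4 fails, the index chosen in Step 5 does not occur in $A$. Hence the new nodes are assignments, and the tree has depth at most $w$. Branching preserves exhaustiveness, so Proposition~\ref{cert} applies.

In the exact version, each node $A$ set aside has $v^*\le\varphi(x_A)\le v_A\le v^*$, so $x_A$ minimizes $\varphi$. These nodes, together with $\cO$, form an exhaustive family. At the end, all nodes in $\cO$ have values above $v^*$. Thus a complete assignment $A'$ of value $v^*$ contains a node $A$ that was set aside. Then $h_A(x_{A'})\le v^*=v_A$, and so $x_{A'}=x_A$. All minimizers of $\varphi$ are therefore found, and Proposition~\ref{suff}(ii) and (iii) apply.
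\end{proof}

For the bound on the tree we use the parameters
\[
Q=\frac\Gamma\eps,\qquad\ell=\ln(2p\kappa Q),\qquad s=\frac\sigma{14},\qquad
\omega=\frac{s^2}{4\kappa\Gamma},\qquad\delta_0=\frac{\omega^2}{8\Gamma}.
\]
We carry out the analysis for two choices of a further parameter:
\[
\text{(a)}\quad\eta=s/\kappa,\qquad\qquad\text{(b)}\quad\eta=s^2/\Gamma.
\]
In both cases $4\omega\le\eta\le s\le\Gamma$. Put $J=\lceil16\Gamma/\eta\rceil$.

\begin{definition}[Chains]
Let $\emptyset=A_0\subset A_1\subset\dots\subset A_N$ be assignments with $A_k=A_{k-1}\cup\{(j_k,i_k)\}$ and $j_1,\dots,j_N$ distinct. Write $x_k=x_{A_k}$ and $v_k=v_{A_k}$. The sequence is a \emph{chain of length $N$} if
\begin{equation}\label{chain}
v_N\le v^*+\omega\quad\text{and}\quad
\varphi_{j_{k+1}}(x_k)+\xi_{j_{k+1}}\ge\varphi(x_k)-\omega\quad(0\le k<N).
\end{equation}
\end{definition}

\begin{lemma}\label{ischain}
If $0\le\delta\le\delta_0$, then the path from the root to any node selected in Step 3 is a chain.
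\end{lemma}

\begin{proof}
The first condition follows from Proposition~\ref{cert} and $\delta\le\omega$, or from the rule for continuing the exact version. By Lemma~\ref{basic}, every node satisfies $G\|\tilde x_A-x_A\|\le\sqrt{2\Gamma\delta}\le\omega/2$. The branching index satisfies $\varphi_j(\tilde x_A)+\xi_j=\varphi(\tilde x_A)$. Lipschitz continuity gives the second condition.
\end{proof}

Call an index $k\in\{J,\dots,N-1\}$ of a chain \emph{tight} if $\varphi(x_k)\le v^*+s$, and let $T$ be the set of tight indices. The core-set argument controls all the other indices.

\begin{lemma}\label{loose}
In a chain,
\begin{equation}\label{growth}
\|x_l-x_k\|^2\le\tfrac2\rho(v_l-v_k)\qquad(1\le k\le l\le N).
\end{equation}
If $N\ge J$, then
\begin{equation}\label{tail}
v_N-v_J\le\eta\qquad\text{and}\qquad N\le J+8\Gamma\eta/s^2+|T|.
\end{equation}
\end{lemma}

\begin{proof}
Since $v_l\ge h_{A_k}(x_l)$, Lemma~\ref{basic} gives \eqref{growth}. Put $E_k=v^*+\omega-v_k\ge0$ for $k\ge1$. By \eqref{chain},
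\[
v_{k+1}\ge\varphi_{j_{k+1}}(x_{k+1})+\xi_{j_{k+1}}\ge\varphi(x_k)-\omega-G\|x_{k+1}-x_k\|.
\]
Equivalently,
\begin{equation}\label{move}
G\|x_{k+1}-x_k\|\ge\big(\varphi(x_k)-v^*\big)+E_{k+1}-2\omega.
\end{equation}
For $k=0$ this gives $E_1\le2\Gamma+2\omega\le8\Gamma$.

Suppose that $E_J>\eta$. For $1\le k<J$ we then have $E_{k+1}\ge4\omega$, so the right side of \eqref{move} is at least $E_{k+1}/2$. By \eqref{growth}, $E_k-E_{k+1}\ge E_{k+1}^2/(8\Gamma)$. Lemma~\ref{rec} gives $E_J\le16\Gamma/J\le\eta$, a contradiction. Thus $v_N-v_J\le E_J\le\eta$.

If $J\le k<N$ and $k$ is not tight, then the right side of \eqref{move} is at least $s/2$. Hence $v_{k+1}-v_k\ge s^2/(8\Gamma)$. There are at most $8\Gamma\eta/s^2$ such indices.
\end{proof}

At a tight index, the value $v_k$ may increase by an arbitrarily small amount, so $|T|$ needs a different argument. If $T\ne\emptyset$, define the \emph{envelope} $y\in\R^w$ of the chain by
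\[
y_j=\max_{k\in T}\varphi_j(x_k).
\]
We will see that at least $|T|$ entries of $y+\xi$ are nearly maximal. Lemma~\ref{shift} does not apply to $y$, because $y$ depends on $\xi$. The next proposition removes this obstacle.

\begin{proposition}[Covering of envelopes]\label{net}
There is a finite set $Y\subset\R^w$, independent of $\xi$, with the following property. For every $\xi\in[0,\eps]^w$ and every chain with $T\ne\emptyset$, some $\hat y\in Y$ satisfies $\|y-\hat y\|_\infty\le6s$. Moreover,
\[
\ln|Y|=O\big(Q\ell^3(\kappa+\ell+\ln q)\big)\ \text{ in case (a)},\qquad
\ln|Y|=O(Q^2\ell^3)\ \text{ in case (b)}.
\]
\end{proposition}

\begin{proof}
We use throughout that $\Gamma/s=14Q\ln(2p)=O(Q\ell)$.

\emph{Centers.} Let $\mathcal C\subset X$ be the set of minimizers of all functions
\[
\max_{l\in[J]}\big(\Psi_e(f^{i_l}(\cdot)-r_{j_l})+\eta n_l\big),\qquad
j_l\in[w],\quad i_l\in[p],\quad n_l\in\{0,\dots,\lfloor\eps/\eta\rfloor\}.
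\]
This set does not depend on $\xi$, and
\[
\ln|\mathcal C|\le J\ln\big(p^2(1+\eps/\eta)\big)=O(J\ell).
\]
Given a chain, round the shifts in $h=h_{A_J}$ down to multiples of $\eta$. The resulting function $h'$ satisfies $0\le h-h'\le\eta$, and its minimizer $c$ lies in $\mathcal C$. Applying Lemma~\ref{basic} to both functions gives
\[
\rho\|c-x_J\|^2\le h(c)-h(x_J)+h'(x_J)-h'(c)\le\eta.
\]
With \eqref{growth} and \eqref{tail}, we obtain
\begin{equation}\label{ball}
\|x_k-c\|^2\le(1+\sqrt2)^2\eta/\rho\le6\eta/\rho\qquad(J\le k\le N).
\end{equation}

\emph{Case (b).} Here \eqref{ball} gives $G\|x_k-c\|\le3s$. We take $Y=\{(\varphi_j(c))_{j\in[w]}:c\in\mathcal C\}$. The bound on $|Y|$ follows from $J=O(Q^2\ell^2)$.

\emph{Case (a): representatives.} Go through $T$ in increasing order. Keep the first point $x_k$, and then keep each point whose distance from the last kept point exceeds $s/G$. By \eqref{growth} and \eqref{tail}, at most $1+2\Gamma\eta/s^2\le1+2\Gamma/s$ points are kept.

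Let $H=\lceil\log_2(1+2\Gamma/s)\rceil=O(\ell)$. List the kept points in order as $z_0,\dots,z_{2^H-1}$, repeating the last one if necessary. Then
\begin{equation}\label{err1}
0\le y_j-\max_a\varphi_j(z_a)\le s\qquad(j\in[w]).
\end{equation}
By \eqref{ball} and $\eta=s/\kappa$, all $i$ and $a$ satisfy
\begin{equation}\label{err2}
\big\|f^i(z_a)-f^i(c)-\nabla f^i(c)^\top(z_a-c)\big\|_e\le\tfrac L2\|z_a-c\|^2\le3s.
\end{equation}

\emph{Case (a): joint encoding.} We encode all the points $z_a$ in one short vector, by a dyadic decomposition as in the Rademacher--Menshov inequality. For $1\le a<2^H$, let $a'$ be obtained from $a$ by changing its lowest nonzero binary digit to zero. Define $Z\in(\R^n)^{2^H}$ by its blocks
\[
Z_0=z_0-c,\qquad Z_a=z_a-z_{a'}\quad(a\ge1).
\]
For each of the $H$ possible positions of that digit, the corresponding intervals $[a',a]$ are disjoint. By \eqref{growth} and \eqref{tail}, their blocks contribute at most $2\eta/\rho$ to $\|Z\|^2$. Therefore
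\[
\|Z\|^2\le(2H+6)\eta/\rho.
\]
Also, $z_a-c=Z_a+Z_{a'}+\dots+Z_0$ is a sum of at most $H+1$ distinct blocks. So $z_a-c=P_aZ$ for a linear map $P_a$ that depends only on $a$ and satisfies $\|P_a\|^2\le H+1$.

For fixed $c\in\mathcal C$, apply Lemma~\ref{perc} to the $pq2^H$ linear functionals
\[
W\mapsto\lambda_\nu^\top\nabla f^i(c)^\top P_aW,
\]
whose norms are at most $G\sqrt{H+1}$. We get a set $\mathcal Z_c$, independent of $\xi$ and of the chain, with
\[
\ln|\mathcal Z_c|\le(H+1)(2H+6)\frac{\Gamma\eta}{s^2}\ln\big(2^{H+1}pq+1\big)=O\big(Q\ell^3(\ell+\ln q)\big).
\]
By \eqref{q}, it contains a point $\hat Z$ such that
\begin{equation}\label{err3}
\big\|\nabla f^i(c)^\top P_a(Z-\hat Z)\big\|_e\le2s\quad\text{for all }i\text{ and }a.
\end{equation}
Let $Y$ consist of the vectors $\hat y$ given by
\[
\hat y_j=\max_a\min_i\Psi_e\big(f^i(c)+\nabla f^i(c)^\top P_a\hat Z-r_j\big),\qquad c\in\mathcal C,\quad\hat Z\in\mathcal Z_c.
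\]
The errors in \eqref{err1}, \eqref{err2} and \eqref{err3} add up to $6s$. Finally, $J=O(\kappa Q\ell)$, so $\ln|\mathcal C|=O(\kappa Q\ell^2)$. The bound on $|Y|$ follows.
\end{proof}

We can now prove the main result.

\begin{theorem}[Global solutions from quasi-polynomially many nodes]\label{main}
Let Assumption~\ref{ass} hold, and let $x_0\in X$, $\eps\in(0,\Gamma]$ and $\alpha\in(0,1)$. With $Q=\Gamma/\eps$ and $\ell=\ln(2p\kappa Q)$, put
\[
D=C\Big(Q\ell^3\min\{\kappa+\ell+\ln q,\ Q\}+\ln\tfrac1\alpha\Big),
\]
where $C$ is a sufficiently large absolute constant.
\begin{enumerate}[(i)]
\item With probability at least $1-\alpha$, for all $\delta\in[0,\delta_0]$ simultaneously, Algorithm 1 solves at most $2p^{D+1}$ node problems. Each involves at most $D+1$ of the functions $f^i$.
\item For $\delta=0$, the output is always a minimal solution $\bar x$ of \eqref{SOP}, and
\[
F(\bar x)\preceq^lF(x_0)+\big(\eps-\Delta(x_0)\big)e\preceq^lF(x_0)+\eps e.
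\]
\item For $0<\delta\le\delta_0$, the output is always $\delta$-weakly minimal and satisfies \eqref{dom}. If the Hessians are $M$-Lipschitz on $X$, then \eqref{steps} bounds the number of Newton steps at each node.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (ii) and (iii) follow from Propositions~\ref{newton} and~\ref{correct}. For (i), use case (a) if $\kappa+\ell+\ln q\le Q$, and case (b) otherwise. Let $Y$ be given by Proposition~\ref{net}, and put $t=1+\lceil3\ln(2|Y|/\alpha)\rceil$. Call the shifts \emph{good} if, for every $\hat y\in Y$, fewer than $t$ of the numbers $\hat y_j+\xi_j$ lie within $\sigma$ of their maximum.

A draw in Step 2 is rejected with probability at most $w\exp(-\eps/\sigma)\le1/2$. So conditioning on acceptance at most doubles any probability. By Lemma~\ref{shift} and a union bound, the shifts fail to be good with probability at most $2|Y|(2/3)^{t-1}\le\alpha$.

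Fix good shifts and a chain with $T\ne\emptyset$. Let $y$ be its envelope. By the definition of a tight index,
\[
y_j+\xi_j\le v^*+s\qquad\text{for all }j\in[w].
\]
If $k\in T$ and $j=j_{k+1}$, then \eqref{chain} gives
\[
y_j+\xi_j\ge\varphi(x_k)-\omega\ge v^*-s.
\]
These $|T|$ indices $j$ are distinct. Choose $\hat y\in Y$ with $\|y-\hat y\|_\infty\le6s$. Then at least $|T|$ of the numbers $\hat y_j+\xi_j$ lie within $14s=\sigma$ of their maximum. Hence $|T|<t$.

By Lemma~\ref{loose}, every chain has length at most $J+8\Gamma\eta/s^2+t$. This is at most $D$ if $C$ is large enough. The definition of a chain does not involve $\delta$. So, by Lemma~\ref{ischain}, only nodes of depth at most $D$ are selected, for every $\delta\le\delta_0$. Each of them has at most $p$ children, which proves (i).
\end{proof}

The number $D$ does not depend on $n$ or $\delta$. Its upper bound $C(Q^2\ell^3+\ln(1/\alpha))$ does not depend on $m$ or $q$ either. For fixed $\kappa$, $Q$ and $\alpha$, the logarithm of the number of nodes is at most a constant times $\ln^4p$.

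\begin{remark}[Improvement without slack]
Suppose that $x_0$ is not weakly minimal. Run the exact version with $\eps=\Gamma,\Gamma/2,\Gamma/4,\dots$ until $F(\bar x)\prec^lF(x_0)$. By Theorem~\ref{main}(ii), this happens at the latest when $\eps<\Delta(x_0)$. We thus obtain a minimal solution that strictly dominates $x_0$, and every run has $Q\le\max\{1,2\Gamma/\Delta(x_0)\}$.
\end{remark}

Next, we represent the whole problem by finitely many exact solutions, in the spirit of the approximate Pareto sets of \cite{PY}. Choose a finite set $\Lambda'\subseteq\Lambda$ such that
\begin{equation}\label{lam}
\Psi_e(y)\le\max_{\lambda\in\Lambda'}\lambda^\top y+\frac{\|y\|_e}{2Q}\qquad(y\in\R^m).
\end{equation}
For a polyhedral cone we take the vertices of $\Lambda$. For any cone, a maximal $1/(2Q)$-separated set gives $|\Lambda'|\le(1+4Q)^m$.

\begin{theorem}[Representation of all solutions]\label{cover}
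There is a set $S_0\subset X$ of at most $(7pQ|\Lambda'|)^{8Q}$ points, each obtained from at most one strongly convex minimax problem, with the following property. Let $S$ be the set of outputs of the exact version of Algorithm 1, started once at each point of $S_0$. Then $S$ consists of minimal solutions, and
\[
\text{for every }x\in\R^n\text{ there is }\bar x\in S\text{ with }F(\bar x)\preceq^lF(x)+3\eps e.
\]
With probability at least $1-\alpha$, all these runs obey Theorem~\ref{main}(i) with $\alpha/|S_0|$ in place of $\alpha$.
\end{theorem}

\begin{proof}
Consider the functions $\lambda^\top(f^i(\cdot)-f^i(x^\circ))-t$, where $i\in[p]$, $\lambda\in\Lambda'$, and $t$ is a multiple of $\eps/2$ in $[-\Gamma,\Gamma+\eps/2]$. There are at most $6pQ|\Lambda'|$ of them. Let $S_0$ consist of $x^\circ$ and the minimizers of all maxima of at most $8Q$ of these functions.

Let $x\in\R^n$. The minimizer $x'$ of $\max_i\Psi_e(f^i(\cdot)-f^i(x))$ lies in $X$, and $f^i(x')\preceq f^i(x)$ for all $i$. We may therefore assume that $x\in X$. For each pair $(i,\lambda)$, choose $t$ so that the resulting function $g_{i,\lambda}$ satisfies $-\eps/2<g_{i,\lambda}(x)\le0$.

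Start at $z_0=x^\circ$. While some $g_{i,\lambda}(z_k)$ exceeds $\eps/2$, add this function to a list, and let $z_{k+1}$ minimize the maximum of the listed functions. Write that minimum as $\eps/2-B_{k+1}$. Comparison with $x$ shows that $B_{k+1}\ge\eps/2$. The added function drops by at least $B_{k+1}$ from $z_k$ to $z_{k+1}$, so $G\|z_{k+1}-z_k\|\ge B_{k+1}$. It follows that $B_1\le2\Gamma$ and, by Lemma~\ref{basic}, that $B_k-B_{k+1}\ge B_{k+1}^2/(2\Gamma)$. By Lemma~\ref{rec}, the process stops after at most $8Q$ steps.

The last point $z$ lies in $S_0$ and satisfies $\lambda^\top(f^i(z)-f^i(x))\le\eps$ for all $i$ and all $\lambda\in\Lambda'$. Since $\|f^i(z)-f^i(x)\|_e\le2\Gamma$, inequality \eqref{lam} gives $F(z)\preceq^lF(x)+2\eps e$. Now apply Theorem~\ref{main}(ii) with $x_0=z$. The last assertion is a union bound.
\end{proof}

\section{Hard Instances and Sharpness of the Results}\label{s5}

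We consider the following task for rational quadratic data and the initial point $x_0=0$.
\begin{quote}
$\textsc{Improve}(\eps,\delta)$: find a rational $\delta$-weakly minimal point $x$ with $F(x)\preceq^lF(0)+\eps e$.
\end{quote}
Its \emph{size} $\Sigma$ is the bit length of the input plus $\lceil1/\delta\rceil$. Thus polynomial dependence on $1/\delta$ counts as polynomial time.

By the Exponential Time Hypothesis (ETH) we mean its randomized form: no bounded-error algorithm decides 3-SAT with $N$ variables in time $2^{o(N)}$. It implies the same statement for 3-colorability of graphs with $N$ vertices \cite{IPZ}.

\begin{theorem}\label{lower}
Assume ETH. Restrict $\textsc{Improve}(\eps,\delta)$ to $K=\R^2_+$, $e=(1,1)^\top$, $G\le12$, and quadratic functions whose component Hessians all equal the identity.
\begin{enumerate}[(i)]
\item For no $c<1$ can the task be solved in time $\exp\big(\eps^{-c}(\ln\Sigma)^{O(1)}\big)$, even if $\delta=\eps$.
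\item For no $c<4/3$ can the task with $\eps=1/2$ be solved in time $\exp\big(O((\ln\Sigma)^c)\big)$. In particular, it cannot be solved in polynomial time.
\end{enumerate}
\end{theorem}

Examples~\ref{ex1} and~\ref{ex2} prove the two parts. Both use the following construction.

\begin{lemma}\label{embed}
For $b\in[w]$ and $i$ in a finite set $I_b$, let $g_{b,i}(x)=\frac12\|x\|^2-l_{b,i}^\top x+c_{b,i}$, where $\|l_{b,i}\|\le6$ and $\min_ic_{b,i}=0$. Put $g_b=\min_ig_{b,i}$, and let $F$ consist of the functions
\[
f^{b,i}(x)=g_{b,i}(x)\begin{pmatrix}1\\1\end{pmatrix}+20b\begin{pmatrix}1\\-1\end{pmatrix}.
\]
With $x^\circ=0$, this instance belongs to the class in Theorem~\ref{lower}. If $\eps\le1$, every solution $x$ of $\textsc{Improve}(\eps,\delta)$ has these properties:
\begin{enumerate}[(i)]
\item $g_b(x)\le\eps$ for all $b$;
\item there is no $x'$ with $g_b(x')<g_b(x)-\delta$ for all $b$.
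\end{enumerate}
\end{lemma}

\begin{proof}
We have $\rho=L=1$ and $G_0\le6$, so $G=12$ is admissible. The set $F(0)$ contains $20b(1,-1)^\top$. Hence some pair $(b',i)$ satisfies $g_{b',i}(x)+20|b-b'|\le\eps$. Since $g_{b',i}\ge-18$, we must have $b'=b$. This proves (i). A point $x'$ as in (ii) would satisfy $F(x')\prec^lF(x)-\delta e$.
\end{proof}

\begin{example}[Proof of Theorem~\ref{lower}(i)]\label{ex1}
Take a 3-SAT formula with $N\ge2$ variables and distinct clauses $b\in[w]$. Let $x=(t,y)\in\R\times\R^N$ and $\eps=\delta=1/(8N)$. Give clause $b$ the function $\frac12\|x\|^2$. For each of its literals, with variable $k$ and sign $\varsigma\in\{\pm1\}$, also give it the function
\begin{equation}\label{lit}
\tfrac12(t-1)^2+\tfrac12\|y\|^2-\varsigma y_k+\tfrac1{4N}.
\end{equation}

Suppose that $y^*\in\{\pm1\}^N$ satisfies the formula. Then $g_b(1,y^*/N)\le-1/(4N)$ for all $b$. Let $x=(t,y)$ solve the task. By Lemma~\ref{embed}(ii), some $g_b(x)$ is negative, so some function \eqref{lit} is negative at $x$. This forces $t+\varsigma y_k>1/2$, and hence $\frac12\|x\|^2>1/16\ge\eps$.

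By Lemma~\ref{embed}(i), every clause therefore has a literal for which \eqref{lit} is at most $\eps$. That literal has $\varsigma y_k>0$. So the signs of $y$ satisfy the formula.

Consequently, we can decide satisfiability by checking the signs of the output. Since $\Sigma=N^{O(1)}$, the running time in (i) would be $2^{o(N)}$. \qed
\end{example}

The same argument shows that the task is NP-hard for $\eps=0$. So the slack cannot simply be dropped from Theorem~\ref{main}.

For a fixed slack we need a different idea. We force every admissible solution to have a multiplier with many non-negligible entries, and we use these entries to encode a clique.

\begin{example}[Proof of Theorem~\ref{lower}(ii)]\label{ex2}
Let a simple graph on $[N]$ and an integer $k\ge16$ be given.

\emph{Vectors in general position.} Let $u_1,\dots,u_w$ be the vectors in $\mathbb Z^k$ of norm at most $k$, and take a prime $P$ with $w<P\le2w$. Let $\bar u_b\in\{0,\dots,P-1\}^k$ be the residue of $(1,b,\dots,b^{k-1})$ modulo $P$. Put
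\[
a_b=\frac{Pu_b+\bar u_b}{kP},\qquad\gamma=(k^2P)^{-k},\qquad\beta=\frac\gamma{8w}.
\]
We have $\|a_b-u_b/k\|\le1/4$, so $\|a_b\|\le2$. Rounding toward zero shows that every unit vector lies within $1/4$ of some $u_b/k$. Hence
\begin{equation}\label{span}
\max_ba_b^\top z\ge\|z\|/2\qquad(z\in\R^k).
\end{equation}
Any $k$ of the integer vectors $kPa_b$ form a nonsingular Vandermonde matrix modulo $P$. The matrix of the corresponding $a_b$ thus has determinant at least $(kP)^{-k}$ in absolute value. Its singular values are at most $2\sqrt k\le k$, so the smallest one is at least $k\gamma$.

We deduce that, for every probability vector $\lambda\in\R^w$,
\begin{equation}\label{heavy}
\Big\|\sum_b\lambda_ba_b\Big\|\le\frac\gamma2\quad\Longrightarrow\quad\text{at least $k$ entries of $\lambda$ are at least $\beta$}.
\end{equation}
Indeed, if the conclusion fails, the entries outside the $k$ largest sum to at most $\gamma/8$. The norm is then at least $7\gamma/8-2\gamma/8>\gamma/2$.

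\emph{The instance.} Put $R=wN$. Join two pairs $(b,v),(b',v')\in[w]\times[N]$ if $b\ne b'$ and $vv'$ is an edge. Let $\chi_{b,v}$ be the edge-incidence vector of $(b,v)$ in this new graph, padded with coordinates of its own so that it has exactly $R$ ones. These vectors have dimension at most $R^2$. For $b\ne b'$, the product $\chi_{b,v}^\top\chi_{b',v'}$ equals $1$ if $vv'$ is an edge, and $0$ otherwise.

Let $\mathcal N$ be the set of points of $\frac\gamma{4k}\mathbb Z^k$ of norm at most $3$. Put
\[
\tau=\frac{\beta^2}{24R^2},\qquad\delta=\frac{\tau^2\beta^2}4,\qquad\eps=\frac12.
\]
Write $x=(z,t,y)$, where $z\in\R^k$, $t\in\R^w$, and $y$ has the dimension of the vectors $\chi_{b,v}$. For $b\in[w]$ and $(\zeta,v)\in\mathcal N\times[N]$, define
\[
g_{b,(\zeta,v)}(x)=\tfrac12\|z-\zeta\|^2+a_b^\top z+\tfrac12\|t\|^2-t_b+\psi_{b,v}(y),\qquad
\psi_{b,v}(y)=\tfrac12\|y\|^2-\tau\chi_{b,v}^\top y.
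\]
The hypotheses of Lemma~\ref{embed} hold. Both $\Sigma$ and the time needed to build the instance are at most $\exp(O(k^3\ln k))N^{O(1)}$.

\emph{The multiplier of a solution.} Let $x=(z,t,y)$ solve the task. The terms $\frac12\|t\|^2-t_b$ and $\psi_{b,v}(y)$ are each at least $-1/2$. So Lemma~\ref{embed}(i) gives $a_b^\top z\le3/2$ for all $b$, and \eqref{span} gives $\|z\|\le3$. Let $\zeta\in\mathcal N$ be nearest to $z$. Then $\|z-\zeta\|\le\gamma/4$.

Let $\pi(b)$ minimize $\psi_{b,v}(y)$ over $v\in[N]$. Then $g_b(x)=g_{b,(\zeta,\pi(b))}(x)$. Denote the gradient of this quadratic function at $x$ by $d_b$, and let $d=\sum_b\lambda_bd_b$ be the point of least norm in the convex hull of the $d_b$. Since $d_b^\top d\ge\|d\|^2$, we have $g_b(x-d)\le g_b(x)-\|d\|^2/2$ for all $b$. By Lemma~\ref{embed}(ii), $\|d\|\le\sqrt{2\delta}\le\tau$.

Put $y_\pi=\tau\sum_b\lambda_b\chi_{b,\pi(b)}$. The three blocks of $d$ give
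\begin{equation}\label{kkt}
\Big\|\sum_b\lambda_ba_b\Big\|\le\frac\gamma4+\tau\le\frac\gamma2,\qquad\|t-\lambda\|\le\tau,\qquad\|y-y_\pi\|\le\tau.
\end{equation}
By \eqref{heavy}, at least $k$ indices $b$ have $\lambda_b\ge\beta$. We call them heavy.

\emph{Claim: if the graph has a $k$-clique, then the image of $\pi$ contains one.} Suppose not. Let $W(\pi)$ be the sum of $\lambda_b\lambda_{b'}$ over the pairs $b<b'$ for which $\pi(b)\pi(b')$ is an edge. Then
\[
\tfrac12\|y_\pi\|^2=\tau^2\big(\tfrac R2\|\lambda\|^2+W(\pi)\big),
\]
and the same identity holds for any other map from $[w]$ to $[N]$.

We increase $W$ by the merging argument of Motzkin and Straus \cite{MS}. Suppose that two vertices in the image are not adjacent. Take the one whose neighbors carry no more total weight than those of the other, and move all its indices to the other. This does not decrease $W$. After finitely many such moves, the image is a clique contained in the original image. It thus has at most $k-1$ vertices, and two heavy indices share a vertex. Map this clique injectively into a $k$-clique, and move one of the two heavy indices to an unused vertex of the $k$-clique. We obtain a map $\pi'$ with $W(\pi')\ge W(\pi)+\beta^2$.

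Define $\vartheta\in\R^w$ by $\vartheta_b=\psi_{b,\pi'(b)}(y_{\pi'})-\psi_{b,\pi(b)}(y)$. Then
\[
\lambda^\top\vartheta=-\tfrac12\|y_{\pi'}\|^2+\tfrac12\|y_\pi\|^2-\tfrac12\|y-y_\pi\|^2\le-\tau^2\beta^2.
\]
Since $\|y_{\pi'}\|\le\tau\sqrt R$ and $\|y\|\le2\tau\sqrt R$, we have $|\vartheta_b|\le6\tau^2R$, and so $\|\vartheta\|\le6\tau^2R^2$. Put $x'=(z,t+\vartheta,y_{\pi'})$. Using the index $(\zeta,\pi'(b))$ at $x'$ and then \eqref{kkt}, we find for every $b$ that
\[
g_b(x')-g_b(x)\le t^\top\vartheta+\tfrac12\|\vartheta\|^2
\le-\tau^2\beta^2+6\tau^3R^2+18\tau^4R^4\le-\tfrac12\tau^2\beta^2<-\delta.
\]
This contradicts Lemma~\ref{embed}(ii) and proves the claim.

\emph{Running time.} By the claim, we can decide whether the graph has a $k$-clique by testing at most $w^k=\exp(O(k^2\ln k))$ subsets of the image of $\pi$.

We finish with the standard grouping reduction; compare \cite{CHKX}. Given a graph with $\nu$ vertices, where $\nu$ is large, split its vertex set into $k=\lceil\nu^{1/4}\rceil$ groups of nearly equal size. Form a new graph whose vertices are the proper 3-colorings of the single groups, and join compatible colorings of different groups. The new graph has $N\le k3^{\lceil\nu/k\rceil}$ vertices. It has a $k$-clique exactly when the given graph is 3-colorable. Here $\ln\Sigma=O(\nu^{3/4}\ln\nu)$. The running time in (ii) would therefore decide 3-colorability in time $2^{o(\nu)}$. \qed
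\end{example}

\section{Conclusion}\label{s6}

We have given a global Newton method for set optimization with finitely many strongly convex vector-valued functions. It shifts the minimal elements of the initial image at random, branches over partial assignments, and stops with a certificate of global optimality. Correctness holds for all shifts; chance enters only the bound on the work. We established
\begin{enumerate}[(i)]
\item a quasi-polynomial bound on the number of nodes, for every ordering cone, that is independent of the accuracy and of the number of variables (Theorem~\ref{main});
\item a doubly logarithmic dependence of the number of Newton steps on the accuracy (Proposition~\ref{newton});
\item a finite representation of the whole problem by exact minimal solutions (Theorem~\ref{cover}); and
\item under ETH, the optimality of the exponent $1/\eps$ for polyhedral cones and the need for superpolynomial work at a fixed slack (Theorem~\ref{lower}).
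\end{enumerate}

The upper bounds count convex subproblems, and the exact version assumes exact convex minimization. We have not tested the method numerically, and the powers of $\ln p$ in the upper and lower bounds do not match. For general cones, our exponent is $\widetilde O(\min\{m/\eps,1/\eps^2\})$, and we do not know whether $\widetilde O(1/\eps)$ is possible uniformly in $m$. The upper set less relation also remains open. There the outer maximum of the scalarization runs over the functions $f^i$, and shifting them separately does not preserve monotonicity with respect to the set relation.

\end{document}
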